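# A Short Proof of Coverage for Robust Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Summary.** When several sites estimate a parameter and only an unknown majority share its value, a confidence interval must allow for mistakes in choosing which sites to pool. The RIFL interval of Guo, Li, Han and Cai does so by resampling pairwise similarity tests and taking a union of intervals. Their coverage proof shows that some resample nearly equals the true dissimilarities, and then that this resample separates the majority from the other sites. In this paper, we give a proof that needs neither step. Given the data, the resampled tests form a random graph with independent edges, and we bound directly the probability that this graph is the clique on the majority. The argument yields the full coverage theorem, with a smaller error probability and without sending the number of resamples to infinity before the sample size.

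*Keywords:* Post-selection Inference; Majority Rule; Multi-source Data; Resampling; Random Graph.

## 1. Introduction

Hospitals that cannot exchange patient records can often exchange estimates and standard errors. Pooling these summaries improves precision when the sites follow the same model and introduces bias when they do not. The majority rule assumes that more than half of the sites share a model, called the prevailing model, without saying which sites they are. Selecting sites by testing and then pooling them can lead to under-coverage, because the tests miss small differences.

Guo, Li, Han and Cai (2023), henceforth GLHC, addressed this problem with robust inference for federated meta-learning (RIFL). Their main result, Theorem 2 of that paper, is that the RIFL confidence interval (CI) attains its nominal coverage. The proof has three stages. A sampling theorem places one of the $M$ resamples close to the vector of true dissimilarities. A recovery lemma shows that this resample selects the right sites once the testing threshold is small relative to the gap between the majority and the rest. Finally, $M\to\infty$ at a fixed sample size brings the threshold below that gap.

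In this paper, we replace these stages by one observation: a resample can select the right sites without being close to the truth. With a threshold of at most one, the resampling noise disconnects any given pair of sites with probability above $1/4$, whatever their parameters are. It therefore suffices to bound the probability of connecting two majority sites, and to multiply over the pairs. This gives the finite-sample bound in Theorem 1, from which the coverage statement in Theorem 2 follows. No gap between sites enters the proof, and the only limit theorem used is Slutsky's.

### 1.1. Related literature

The closest work is GLHC, to whom the procedure and the coverage theorem are due. Our numbering and comparisons refer to their arXiv version of January 2023. We keep three elementary ingredients of their proof: comparison with the oracle interval, a lower bound on a normal density, and the inequality $(1-p)^M\le e^{-Mp}$.

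Finding a draw that nearly cancels the estimation error is the common strategy for this family of methods. It appears in Guo (2020, 2021), and later in Chang, Guo and Malinsky (2024) for causal discovery and in Zheng, Bonvini and Guo (2025) for double machine learning. Wang, Xie and Zhang (2022) use it to bound, in finite samples, the probability that simulated candidate models omit the true one. Their bound has a form similar to our Theorem 1, but their tuning depends on a measure of separation between models.

The principle that a union of intervals is valid once it contains a valid one underlies the method of Kang, Lee, Cai and Small (2022) for invalid instruments. Chang et al. (2024, Section 5.2) asked whether their resampling might work by exhausting all graphs, and studied this by simulation. Our Theorem 3 shows that RIFL does exhaust all majority sets as $M\to\infty$.

### 1.2. Paper organization and notations

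Section 2 recalls the setting and the procedure. Section 3 states the results, and Section 4 discusses them. Appendix A recovers the sampling theorem of GLHC. The entire coverage proof is in Sections B.1 and B.2.

We write $[L]=\{1,\dots,L\}$ and $K=L(L-1)$, so that there are $K/2$ pairs of sites. The standard normal density is $\phi$, and $z_a$ is its upper $a$ quantile. The maximum norm is $\|\cdot\|_\infty$, and $\mathcal O$ denotes the observed data.

## 2. Formulation and RIFL Inference

### 2.1. Model assumptions

There are $L\ge2$ independent data sets, with $L$ fixed, and $n$ is the smallest of their sizes. Site $l$ has a parameter $\theta^{(l)}\in\mathbb R^d$ and a real functional $\beta^{(l)}=g(\theta^{(l)})$. The parameters and their dimension may change with $n$.

**Assumption 1 (Majority Rule).** For some $\theta^*$, the set $\mathcal V=\{l:\theta^{(l)}=\theta^*\}$ has more than $L/2$ elements.

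The target is $\beta^*=g(\theta^*)$. From its own data, site $l$ computes an estimator $\widehat\beta^{(l)}$ and an estimate $\widehat\sigma_l$ of its standard error $\sigma_l$, such that

$$
\frac{\widehat\beta^{(l)}-\beta^{(l)}}{\sigma_l}\overset d\to N(0,1),\qquad \frac{\widehat\sigma_l}{\sigma_l}\overset p\to1. \tag{1}
$$

### 2.2. Dissimilarity measures

For $l<k$, the local dissimilarity $\mathcal L_{l,k}=\beta^{(l)}-\beta^{(k)}$ is estimated by $\widehat{\mathcal L}_{l,k}=\widehat\beta^{(l)}-\widehat\beta^{(k)}$, with $\widehat{\rm SE}(\widehat{\mathcal L}_{l,k})=(\widehat\sigma_l^2+\widehat\sigma_k^2)^{1/2}$. The global dissimilarity $\mathcal D_{l,k}=\|\theta^{(l)}-\theta^{(k)}\|_2^2$ has an estimator satisfying

$$
\limsup_{n\to\infty}\mathbf P\left(\frac{|\widehat{\mathcal D}_{l,k}-\mathcal D_{l,k}|}{\widehat{\rm SE}(\widehat{\mathcal D}_{l,k})}\ge z_a\right)\le a\qquad\text{for }0<a<1. \tag{2}
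$$

All standard errors are positive. We denote the standardized statistics and the largest standardized error by

$$
X_{l,k}=\left(\frac{\widehat{\mathcal D}_{l,k}}{\widehat{\rm SE}(\widehat{\mathcal D}_{l,k})},\ \frac{\widehat{\mathcal L}_{l,k}}{\widehat{\rm SE}(\widehat{\mathcal L}_{l,k})}\right),\qquad
R=\max_{l<k}\max\left\{\frac{|\widehat{\mathcal D}_{l,k}-\mathcal D_{l,k}|}{\widehat{\rm SE}(\widehat{\mathcal D}_{l,k})},\ \frac{|\widehat{\mathcal L}_{l,k}-\mathcal L_{l,k}|}{\widehat{\rm SE}(\widehat{\mathcal L}_{l,k})}\right\}.
$$

### 2.3. The RIFL interval

Fix $0<\nu<\alpha<1$ and put $\alpha_1=\alpha-\nu$. The procedure uses a resampling size $M$ and a nonrandom threshold $t>0$. GLHC write this threshold as $t=\rho(M)\,T$ with $T=z_{\nu/(2K)}$.

**Step 1: resampling and screening.** Given $\mathcal O$, draw

$$
X^{[m]}_{l,k}\sim N(X_{l,k},I_2)\qquad\text{independently over }l<k\text{ and }1\le m\le M.
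$$

These are the resampled dissimilarities of GLHC divided by their standard errors. Let $\mathcal G^{[m]}$ be the graph on $[L]$ that joins $l$ and $k$ when $\|X^{[m]}_{l,k}\|_\infty\le t$. Let $\mathcal M$ be the set of $m$ for which $\mathcal G^{[m]}$ has a clique with more than $L/2$ vertices.

**Step 2: aggregation.** In $\mathcal G^{[m]}$, a site receives one vote from itself and one from each neighbor. Let $\widetilde{\mathcal V}^{[m]}$ be the set of sites with more than $L/2$ votes. For nonempty $A\subset[L]$, let ${\rm CI}(A)$ be the open interval with endpoints

$$
\frac{\sum_{l\in A}\widehat\beta^{(l)}/\widehat\sigma_l^2}{\sum_{l\in A}1/\widehat\sigma_l^2}\ \pm\ \frac{z_{\alpha_1/2}}{\sqrt{\sum_{l\in A}1/\widehat\sigma_l^2}}.
$$

The RIFL interval is ${\rm CI}=\bigcup_{m\in\mathcal M}{\rm CI}(\widetilde{\mathcal V}^{[m]})$. We call ${\rm CI}(\mathcal V)$ the oracle interval.

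## 3. Theoretical Justification

The tuning condition of GLHC is that, for each $n$,

$$
t\ge{\rm err}_n(M,\nu):=c_*(\nu)\left(\frac{\log n}{M}\right)^{1/K}\qquad\text{and}\qquad\lim_{M\to\infty}t=0, \tag{3}
$$

where $c_*(\nu)=2^{1/K-1/2}\sqrt\pi\,e^{T^2/2}$. We shall use only that this constant is positive.

The first theorem bounds the probability that the union fails to contain the oracle interval. It holds for every data set.

**Theorem 1.** *Suppose that Assumption 1 holds. For all $M\ge1$ and $0<t\le1$,*

$$
\mathbf P\big({\rm CI}(\mathcal V)\not\subset{\rm CI}\mid\mathcal O\big)\le\exp\left\{-M\,[2t\,\phi(R+1)]^K\right\}.
$$

Since $R$ is bounded in probability, the right-hand side is small when $Mt^K$ is large. This leads to the coverage property.

**Theorem 2.** *Suppose that Assumption 1, (1) and (2) hold. For every sequence $a_n\to\infty$,*

$$
\liminf_{n\to\infty}\ \inf_{(M,t):\ 0<t\le1,\ Mt^K\ge a_n}\mathbf P(\beta^*\in{\rm CI})\ \ge\ 1-\alpha+\nu. \tag{4}
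$$

*In particular, under the tuning condition (3),*

$$
\liminf_{n\to\infty}\ \liminf_{M\to\infty}\ \mathbf P(\beta^*\in{\rm CI})\ \ge\ 1-\alpha+\nu\ >\ 1-\alpha. \tag{5}
$$

Statement (5) contains Theorem 2 of GLHC, under the same hypotheses. It also shows that the probability $\nu$ set aside for resampling is not spent in the limit. Statement (4) allows $M$ to grow with $n$ at a rate that does not depend on how close the other sites are to the majority.

**Remark 1 (No separation).** The recovery lemma of GLHC uses the gap $\min_{l\notin\mathcal V}|\beta^{(l)}-\beta^*|$. Their hypotheses permit this gap to be zero, as happens when a site differs from $\theta^*$ only in coordinates that $g$ ignores. Our proof covers that case with no extra argument.

The last theorem identifies the RIFL interval in the inner limit of (5). It is not needed for coverage.

**Theorem 3.** *Suppose that $L\ge3$, that $n\ge2$ is fixed, and that (3) holds. Then*

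$$
\lim_{M\to\infty}\mathbf P\Big({\rm CI}=\bigcup_{A\subset[L]:\ |A|>L/2}{\rm CI}(A)\Big)=1.
$$

In this limit, RIFL is a union interval of the kind studied by Kang et al. (2022). The efficiency result of GLHC, their Theorem 3, does not apply here. It requires a gap of order at least $\sqrt{\log M}$ standard errors, which fails for large $M$ when $n$ is fixed.

## 4. Conclusion and Discussion

The coverage of RIFL rests on three facts. The oracle interval is valid, the statistics within the majority are bounded in probability, and the pairs are resampled independently. The tests need no power against the other sites, although power matters for the length of the interval.

Theorem 3 shows that any gain in length over the full union comes from keeping $M$ finite, a regime that (4) covers. The constants in Theorem 1 deteriorate quickly with $L$, however. Like the theorem of GLHC, our results do not certify the default $M=500$ or the data-driven threshold used in practice.

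## Appendix A. Extra Theory

Our coverage proof does not use the sampling property, Theorem 1 of GLHC. For completeness, we recover it with $1$ in place of their bound $1-\nu$. Define $x_{l,k}$ like $X_{l,k}$, but with the true dissimilarities in the numerators.

**Theorem 4.** *Suppose that (1) and (2) hold. Then*

$$
\liminf_{n\to\infty}\ \liminf_{M\to\infty}\ \mathbf P\Big(\min_{1\le m\le M}\max_{l<k}\|X^{[m]}_{l,k}-x_{l,k}\|_\infty\le{\rm err}_n(M,\nu)\Big)=1.
$$

The proof is in Section B.4.

## Appendix B. Proofs

### B.1. Proof of Theorem 1

For $A\subset[L]$ with $|A|>L/2$, let $\mathcal G_A$ be the graph that joins all pairs within $A$ and no others. In this graph $A$ is a clique, each site in $A$ has $|A|>L/2$ votes, and every other site has $1\le L/2$ vote. Hence

$$
\mathcal G^{[m]}=\mathcal G_A\quad\Longrightarrow\quad m\in\mathcal M\ \text{ and }\ \widetilde{\mathcal V}^{[m]}=A. \tag{6}
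$$

It suffices to bound the probability that no resample produces $\mathcal G_{\mathcal V}$.

Condition on $\mathcal O$ and put $r=2t\,\phi(R+1)$, so that $r\le2\phi(1)<1/2$. The probability $q_{l,k}$ that $l$ and $k$ are joined is the integral of the $N(X_{l,k},I_2)$ density over the square $[-t,t]^2$, which has area $4t^2$.

- If $l,k\in\mathcal V$, then $\mathcal D_{l,k}=\mathcal L_{l,k}=0$, so $\|X_{l,k}\|_\infty\le R$. The density is then at least $\phi(R+1)^2$ on the square, and $q_{l,k}\ge r^2$.
- For any pair, the density is at most $1/(2\pi)$. Hence $1-q_{l,k}\ge1-2/\pi>1/4>r^2$.

Each of the $K/2$ pairs therefore agrees with $\mathcal G_{\mathcal V}$ with probability at least $r^2$. The pairs are independent, so $\mathbf P(\mathcal G^{[m]}=\mathcal G_{\mathcal V}\mid\mathcal O)\ge r^K$. The resamples are also independent, so all $M$ of them miss $\mathcal G_{\mathcal V}$ with probability at most $(1-r^K)^M\le e^{-Mr^K}$. ∎

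### B.2. Proof of Theorem 2

Let $0<t\le1$ and $Mt^K\ge a_n$. For every $B>0$, Theorem 1 gives

$$
\mathbf P(\beta^*\notin{\rm CI})\le\mathbf P\big(\beta^*\notin{\rm CI}(\mathcal V)\big)+\mathbf P(R>B)+\exp\left\{-a_n[2\phi(B+1)]^K\right\}. \tag{7}
$$

The right-hand side does not involve $M$ or $t$, and its last term tends to zero as $n\to\infty$.

Put $\xi_l=(\widehat\beta^{(l)}-\beta^{(l)})/\widehat\sigma_l$. By (1) and the independence of the sites, $\xi\overset d\to N(0,I_L)$. The standardized error of $\widehat{\mathcal L}_{l,k}$ is at most $|\xi_l|+|\xi_k|$, and that of $\widehat{\mathcal D}_{l,k}$ is bounded in probability by (2). Thus

$$
\lim_{B\to\infty}\limsup_{n\to\infty}\mathbf P(R>B)=0. \tag{8}
$$

The first term of (7) equals $\mathbf P(|\widehat w^{\top}\xi|\ge z_{\alpha_1/2})$, where $\widehat w$ is the vector $(\mathbf 1\{l\in\mathcal V\}/\widehat\sigma_l)_{l\in[L]}$ scaled to unit Euclidean length. Define the nonrandom unit vector $w$ in the same way from the $\sigma_l$. By (1), $\widehat w-w\overset p\to0$. Every subsequence has a further subsequence along which $w$ converges to a unit vector, and along it $\widehat w^{\top}\xi\overset d\to N(0,1)$ by Slutsky's theorem. So the first term tends to $\alpha_1=\alpha-\nu$.

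Letting $n\to\infty$ and then $B\to\infty$ in (7) proves (4). Under (3), for each $n$ and all large $M$, we have $t\le1$ and $Mt^K\ge c_*(\nu)^K\log n$. Hence (5) follows from (4) with $a_n=c_*(\nu)^K\log n$. ∎

### B.3. Proof of Theorem 3

If $m\in\mathcal M$, then $\widetilde{\mathcal V}^{[m]}$ contains a clique with more than $L/2$ vertices. So ${\rm CI}$ always lies in the stated union.

Conversely, every $A$ with $|A|>L/2$ is selected by some graph that passes the screening and is not complete. For $A\ne[L]$, this is (6). For $A=[L]$, delete one edge from the complete graph. What remains has a clique of size $L-1>L/2$ and gives every site at least $L-1$ votes.

Condition on $\mathcal O$, take $M$ large enough that $t\le1$, and put $s=2t\,\phi(1+\max_{l<k}\|X_{l,k}\|_\infty)$. As in Section B.1, each pair is joined with probability at least $s^2$ and left unjoined with probability above $1/4>s^2$. A given non-complete graph thus has probability at least $s^{K-2}/4$ in each resample. It is missed by all resamples with probability at most $\exp(-Ms^{K-2}/4)$. This tends to zero, because (3) gives

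$$
Mt^{K-2}\ge c_*(\nu)^K\,t^{-2}\log n\to\infty.
$$

A union bound over the finitely many sets $A$ and bounded convergence complete the proof. ∎

### B.4. Proof of Theorem 4

Let $n\ge2$, and take $M$ large enough that $\varepsilon={\rm err}_n(M,\nu)\le1$. Since $\|X_{l,k}-x_{l,k}\|_\infty\le R$, the conditional density of one resample is at least $\phi(R+1)^K$ on the cube in $\mathbb R^K$ with center $(x_{l,k})_{l<k}$ and side $2\varepsilon$. For every $B>0$, the probability that all $M$ resamples miss this cube is therefore at most

$$
\mathbf P(R>B)+\exp\left\{-[2c_*(\nu)\phi(B+1)]^K\log n\right\}.
$$

Let $n\to\infty$ and then $B\to\infty$, and apply (8), which used only (1) and (2). ∎
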